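# Random-Access and Communication Lower Bounds for Canonical Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical correlation analysis requires whitening. We determine the cost of this step, up to logarithmic factors, when a covariance matrix can be neither stored nor transmitted. The observations are independent Gaussian vectors of dimension $d\to\infty$, and the marginal covariances have condition number at most a fixed $1/\gamma$. We first consider a machine with $o(d^2)$ bits of memory that may reread stored observations in any order. It needs $d\gamma^{-1/2}$ reads, up to logarithmic factors, whereas $O(d)$ reads suffice with unlimited memory. The order may depend on the data, provided that the page size or the number of canonical pairs exceeds a constant. We then consider arbitrary interactive protocols that exchange $o(d^2)$ bits. With $n$ observations per machine, gap-free accuracy $\delta$ takes about $(\gamma\delta)^{-1/2}$ rounds if $n<(1-\varepsilon)d$, and about $(d/n)^{1/4}\delta^{-1/2}$ rounds if $n>(1+\varepsilon)d$.

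## 1 Introduction

A large data set is usually kept on many machines and processed by algorithms that handle only a few vectors at a time. Such algorithms make up for their small working space by returning to the same observations again and again. How often they must return is a basic question about their cost.

Canonical correlation analysis (Hotelling, 1936) is a natural test case, because it involves the inverses of two covariance matrices. The one-shot method of Lv et al. (2020) transmits these matrices. Chen and Zhu (2024) transmit only vectors. They combine shift-and-invert iteration with a preconditioner built on one machine, and obtain guarantees that need no gap between canonical correlations. Their analysis requires $(d\log^2d/n)^{1/2}$ to be small relative to $\gamma\delta$. Without a local preconditioner, accelerated methods use about $(\gamma\delta)^{-1/2}$ covariance products (Allen-Zhu and Li, 2017). This leaves open whether the dependence on $\gamma$ belongs to these algorithms or to the problem.

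The closest lower bounds restrict the algorithm or its access to the data. Simchowitz et al. (2018) and Braverman et al. (2020) allow only matrix-vector queries. Arjevani and Shamir (2015) bound the number of rounds under a linear-span assumption, for local objectives that do not arise from randomly partitioned data. They ask for multi-round bounds without such an assumption.

For regression with limited memory, Dagan et al. (2019) treat adversarial streams. Sharan et al. (2019) and OpenAI (2026) treat a single pass over isotropic Gaussian data. Sharan et al. conjecture a polynomial dependence on the condition number. They also ask whether limited memory has any provable cost when $O(d)$ observations sit in read-only storage and each download is charged.

We prove two nearly tight lower bounds, neither of which restricts the computations performed.

1. In the read-only model, $o(d^2)$ bits of memory force $cd\gamma^{-1/2}/\log^2(1/\gamma)$ downloads (Theorem 1). This holds for every data-independent order, already for least squares with one response. It holds for every adaptive order once the page size or the number of responses exceeds a constant.
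2. In the distributed model, we find the number of rounds needed for gap-free canonical correlation analysis, up to one logarithmic factor (Theorems 3 and 4). The dependence on $\gamma$ appears when the local sample size falls below the dimension.

Two ingredients have precedents in complexity theory. Cutting a computation into blocks, and grouping the inputs by the blocks that read them, goes back to Borodin et al. (1993) and Beame et al. (2001). Lemma A.3 is a Gaussian relative of the density-restoring arguments of Göös et al. (2016). The main new step is a decomposition that keeps the exponentially large number of groups out of the final bound.

Section 2 describes the models and the algorithms. Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\mathbf I$ for an identity matrix, and $X_I$ for the columns of $X$ indexed by $I$. Constants $c,C$ may change from line to line. All maps are measurable. "With high probability" means with probability tending to one as $d\to\infty$.

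## 2 Methodology Development

### 2.1 A brief review

Let $x\in\mathbb R^d$ and $y\in\mathbb R^{d_y}$ be centered and jointly Gaussian. Assume that the eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[\gamma,1]$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$. We use two classes of such distributions, each with a gap-free measure of accuracy.

The class $\mathcal P_L$ has $d_y=L$ and $\rho_L\ge0.9$. For $U\in\mathbb R^{d\times L}$, let $R^2(U)$ be the sum of the squared canonical correlations between $U^\top x$ and $y$, divided by $L$. Its maximum is at least $0.81$. For $L=1$ it is the usual coefficient of determination.

The class $\mathcal Q$ has $d_y=d$ and $\rho_1\ge1/2$. In addition, some leading canonical variate has correlation at least $1/2$ with the first coordinate of $x$. This condition gives every algorithm a warm start, which Chen and Zhu (2024) also assume. A pair $(u,v)$ is *$\delta$-accurate* if
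$$\operatorname{corr}(u^\top x,v^\top y)\ge(1-\delta)\rho_1 .$$

### 2.2 Two models of data access

There are $N=Kn$ independent observations, stored on $K$ machines in pages of size $n$. Random bits are free in both models.

A *download algorithm* runs on a center with limited memory. At each step it chooses a machine as a function of its memory state and reads that machine's observations exactly. It then overwrites its memory by an arbitrary function of the old state and the page. Its output is a function of the final state. Its *cost* is the number of observations downloaded, counted with repetition. It is *oblivious* if the sequence of machines does not depend on the data.

A *protocol* proceeds in $T$ rounds. In each round every machine broadcasts an arbitrary function of its own observations and the messages of earlier rounds. The first machine then computes the output from its observations and all messages.

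### 2.3 Two algorithms

The following algorithms serve as benchmarks. They combine known ideas from Zhang and Xiao (2015), Garber et al. (2017), Allen-Zhu and Li (2017), and Chen and Zhu (2024).

Suppose $0\prec H\preceq P\preceq\kappa H$. Chebyshev approximation gives a polynomial $\pi$ of degree $O\{\sqrt\kappa\log(1/\eta)\}$, depending only on $\kappa$ and $\eta$, such that
$$(1-\eta)H^{-1}\preceq Q:=\pi(P^{-1}H)P^{-1}\preceq(1+\eta)H^{-1}.\tag{1}$$

**Algorithm 1 (downloads).** Use about $Cd$ observations. Take $H=\widehat\Sigma_x$, $P=2\mathbf I$, $\kappa=4/\gamma$ and a small constant $\eta$ in (1). Return $\widehat U=Q\widehat\Sigma_{xy}$, computing each covariance product in one pass.

For the second algorithm, put
$$A=\begin{pmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\top&0\end{pmatrix},\qquad D=\operatorname{diag}(\Sigma_x,\Sigma_y).$$
Hats denote pooled estimates, and a subscript $1$ denotes estimates from the first machine. Let $\zeta=c\delta$, and let $z_0$ be the first coordinate vector.

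**Algorithm 2 (protocol).** Carry out steps 1 and 2 in parallel for all multiples $\bar\rho$ of $\zeta$ in $[0,2]$.

1. Put $\widehat H=\bar\rho\widehat D-\widehat A$. Take $P=6\mathbf I$ if $n<d$. Otherwise take $P=\widehat H_1+C(d/n)^{1/2}\widehat D_1$. Discard $\bar\rho$ unless $P\succeq\zeta\gamma\mathbf I/2$.
2. Compute $z=Q\widehat Dz_0$, using (1) with $H=\widehat H$ and $\eta=1/2$. The value of $\kappa$ is given in Appendix D.
3. Return the candidate $z=(u,v)$ with the largest $z^\top\widehat Az/z^\top\widehat Dz$.

## 3 Theoretical Analysis

Throughout, $d\to\infty$ while $\gamma$, $\delta$ and $L$ stay fixed. In the bounds of $O(d\log d)$ bits, the constant may depend on these parameters.

### 3.1 The number of downloads

**Theorem 1.** *There are absolute constants $c,\gamma_0>0$, and a function $n_*(\gamma)$, with the following property. Let $\gamma\le\gamma_0$, $n=o(d)$ and $N\le d/\gamma$. Consider a download algorithm with $o(d^2)$ bits of memory and cost at most*
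$$\frac{c\,d}{\sqrt\gamma\,\log^2(1/\gamma)}.$$
*Suppose that it is oblivious, or that $nL\ge n_*(\gamma)$. Then there are distributions in $\mathcal P_L$ under which its output satisfies $R^2(\widehat U)\le0.05$ with high probability.*

**Theorem 2.** *Let $n=o(d)$ and $N\ge Cd$. Algorithm 1 has cost at most $Cd/\sqrt\gamma$ and uses $O(d\log d)$ bits of memory. It achieves $R^2(\widehat U)\ge3/4$ with high probability, uniformly over $\mathcal P_L$.*

A center that can store $\widehat\Sigma_x$ obtains the same accuracy at cost $Cd$. Below quadratic memory, the factor $\gamma^{-1/2}$ cannot be avoided, up to logarithms.

The oblivious case includes repeated passes, reshuffling between passes, and sampling with replacement. The case $n=1$, $L\ge n_*(\gamma)$ allows unrestricted random access to single observations. In these cases Theorem 1 gives, for noisy responses, the separation that Sharan et al. (2019) ask for.

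### 3.2 The number of rounds

Fix $\varepsilon\in(0,1/2)$ and $k_0\ge2$. Suppose that $N\le k_0d$ and that $n/d$ converges. Define
$$\Delta=\begin{cases}1/\gamma,& n\le(1-\varepsilon)d,\\ \lim(d/n)^{1/2},& n\ge(1+\varepsilon)d.\end{cases}$$
The constants in this subsection depend only on $\varepsilon$.

**Theorem 3.** *Let $\gamma,\delta\le c$. Suppose that a protocol exchanges $o(d^2)$ bits in total, and that*
$$T+1\le\frac{c\sqrt{\Delta/\delta}}{\log\{k_0/(\gamma\delta)\}}.$$
*Then there are distributions in $\mathcal Q$ under which, with high probability, its output is not $\delta$-accurate.*

**Theorem 4.** *Let $N\ge Cd/\delta^2$. Algorithm 2 uses at most $C(1+\sqrt{\Delta/\delta})$ rounds and $O(d\log d)$ bits per machine. Its output is $\delta$-accurate with high probability, uniformly over $\mathcal Q$.*

These results give the price of pooled accuracy, $\delta\asymp(d/N)^{1/2}$. Up to the logarithmic factor, it is $K^{1/4}$ rounds when $n\ge(1+\varepsilon)d$. It is $(N/d)^{1/4}\gamma^{-1/2}$ rounds when $n\le(1-\varepsilon)d$.

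### 3.3 The idea of the lower bounds

We hide a Wigner matrix $Z$ in the covariance. Nuisance coordinates ensure that a small set of observations gives only a weak view of $Z$. An accurate answer must correlate with a high-degree Chebyshev polynomial of $Z$ applied to known vectors.

We split this target into two parts. The first is asymptotically invisible to the algorithm. The proof of invisibility loses a factor exponential in the number of blocks, which is harmless because it multiplies a vanishing term. The second part is an explicit polynomial in Gaussian matrices. Its contributions from different groups of observations are orthogonal, so its size does not depend on the number of groups. Its bound halves with each degree and grows by only a polynomial factor with each stage of the algorithm.

## 4 Concluding Remarks

With subquadratic memory or communication, whitening costs about the square root of the condition number. Rereading the data in an arbitrary prescribed order does not remove this cost. A machine that holds more observations than dimensions does remove it.

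Several cases remain open. Theorem 1 does not cover adaptive orders when $n=L=1$. Our bounds are asymptotic with $\gamma$ fixed, and our responses are noisy. They therefore do not settle the conjecture of Sharan et al. (2019) in its original form, which concerns noiseless responses and condition numbers polynomial in $d$. We have not determined the logarithmic factors, or the number of rounds when $n/d\to1$.

## Appendix A. Some Technical Lemmas

We use the following standard facts (Davidson and Szarek, 2001; Anderson et al., 2010).

- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$.
- For an $a\times b$ standard Gaussian matrix, the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and, when $a\ge b$, $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ each fail with probability at most $e^{-t^2/2}$.
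- Let $Z$ be a $w\times w$ GOE matrix, with $\mathbb EZ_{ij}Z_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/w$. Then $\mathbb P(\|Z\|>2+t)\le2e^{-wt^2/4}$. Its spectral distribution converges in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$.

### A.1 The model

Let $w\to\infty$. Take independent matrices $Z,M,S,E$, where $Z$ is GOE and $E\in\mathbb R^{w\times N}$ is standard Gaussian. The matrices $M\in\mathbb R^{w\times p}$ and $S\in\mathbb R^{w\times L}$ have independent $N(0,1/w)$ entries. For deterministic $F_0\in\mathbb R^{w\times N}$ and $F_1\in\mathbb R^{p\times N}$, put
$$X=ZF_0+MF_1+\sigma E.\tag{2}$$
Call $I\subset\{1,\dots,N\}$ *masked* if $F_{1,I}^\top F_{1,I}\succeq400F_{0,I}^\top F_{0,I}$.

Define $U_{-1}=0$, $U_0=1$ and $U_{\ell+1}(x)=xU_\ell(x)-U_{\ell-1}(x)$. These polynomials are orthonormal for $\mathrm{sc}$. Our target is $q_\ell=U_\ell(Z)S$.

A *plan* is a list of tasks, divided into $T$ consecutive stages. Task $b$ reads a fixed set $D_b$ of columns. It posts a message of $o(w^2)$ bits. The message is a function of $X_{D_b}$, $S$, and specified earlier messages, called the inputs of the task. Let $\tau_t$ collect the messages of the first $t$ stages.

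Let $\mathcal I$ be a nonempty family of masked sets. The plan is *local* if the following holds. For each stage $t$, and each index $i$ that does not lie in every member of $\mathcal I$, there is a set $I(i,t)\in\mathcal I$ such that:

- every task $b$ of stage at most $t$ that reads $i$ has $D_b\subset I(i,t)$;
- the inputs and the message of every such task are functions of $(\tau_{t-1},X_{I(i,t)},S)$.

In this appendix and Appendix E, constants may depend on $\sigma,T,\ell$. They may also depend on fixed upper bounds for the number of tasks, $|\mathcal I|$, $p/w$, $N/w$ and $\|F_j\|^2/w$. They do not depend on $L$. All estimates are uniform over plans that obey these bounds and a common $o(w^2)$ bound on message length.

### A.2 A decomposition of $Z$

Append $w$ zero rows to $F_1$ and $w$ independent columns to $M$. This leaves $X$ unchanged. For each masked $I$, we can then choose a deterministic matrix $R^I$ with
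$$(R^I)^\top F_{1,I}=F_{0,I},\qquad (R^I)^\top R^I=\mathbf I/400.$$
Indeed, the minimum-norm solution of the first equation has norm at most $1/20$. The new rows can be filled in to satisfy the second.

With $a=200/201$, define
$$M^I=M+Z(R^I)^\top,\qquad V^I=a\{M^IR^I+(M^IR^I)^\top\},\qquad C^I=F_0-(R^I)^\top F_1.$$
Then $X_I=M^IF_{1,I}+\sigma E_I$ and $C^I_I=0$. Moreover,
$$Z-V^I=a\{Z-MR^I-(MR^I)^\top\}.\tag{3}$$
The matrix $\sqrt{201}\,V^I$ is GOE, so
$$\mathbb P(\|V^I\|>1/4)\le2e^{-w/4}.\tag{4}$$

Write $E=T^{-1/2}\sum_{t=1}^TE^{(t)}$ with independent standard Gaussian summands. If $T=0$, take $E^{(1)}=E$. Partition the indices into *groups* according to their membership in the sets $D_b$ and in the members of $\mathcal I$. There are boundedly many groups. We may take $I(i,t)$ to be constant on each group $J$, and we denote it by $I(J,t)$.

For $I\in\mathcal I$, $t\ge1$, and a group $J$ disjoint from $I$, set
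$$\Xi_J^{I,t}=\frac{a\sqrt T}{\sigma w}\left\{E_J^{(t)}(C_J^I)^\top+C_J^I(E_J^{(t)})^\top\right\}.$$
Sums over $J$ below run over these groups, and are empty when $t=0$. Put
$$W^{I,t}=Z-V^I-\sum_J\Xi_J^{I,t}.$$
Finally, define $r_{-1}=0$, $r_0=S$ and
$$r_{\ell+1}(I,t)=V^Ir_\ell(I,t)-\frac{r_{\ell-1}(I,t)}{201}+\sum_J\Xi_J^{I,t}\,r_\ell\{I(J,t),t-1\}.\tag{5}$$

Let $\Omega$ be the event on which
$$\|Z\|\le3,\quad\|S\|\le2,\quad\|M\|\le C,\quad\max_t\|E^{(t)}\|\le C\sqrt w,\quad\max_{I\in\mathcal I}\|V^I\|\le1/4.$$
For a suitable $C$, it has probability $1-O(e^{-cw})$. Put
$$\Lambda=1+\frac{16\sqrt T(\|F_0\|+\|F_1\|)}{\sigma\sqrt w}.$$

### A.3 The main estimate

An *$(I,t)$-test* is a matrix $B$ with $w$ columns and $\|B\|\le1$ that is a function of $\tau_t$, $S$, $M^I$, all the $E_I^{(j)}$, and independent randomness.

A random $w\times L$ matrix $\psi$ is *hidden from $(I,t)$* if the following holds. For each $\eta>0$ there is $c>0$ such that, for large $w$, every $(I,t)$-test $B$ of rank at most $cw$ satisfies
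$$\mathbb P\big(\Omega,\ \|B\psi\|_F>\eta\sqrt L\big)\le e^{-cwL}.$$

The next three lemmas concern local plans and are proved in Appendix E.

**Lemma A.1.** *For each $\eta>0$ there is $c>0$ such that, for large $w$,*
$$\mathbb P\big\{\Omega,\ \|r_\ell(I,t)\|_F>(2\Lambda^t2^{-\ell}+\eta)\sqrt L\big\}\le e^{-cwL}.$$

**Lemma A.2.** *The matrix $W^{I,t}q_\ell-aq_{\ell-1}$ is hidden from $(I,t)$.*

**Lemma A.3.** *Let $t\ge1$, and let $J$ be a group disjoint from $I$. Let $\psi$ be a function of $Z,M,S,E^{(1)},\dots,E^{(t-1)}$ with $\|\psi\|\le C$ on $\Omega$. If $\psi$ is hidden from $(I(J,t),t-1)$, then $\Xi_J^{I,t}\psi$ is hidden from $(I,t)$.*

**Proposition A.4.** *For each $\eta>0$ there is $c>0$ such that the following holds for large $w$. Take a local plan and $I\in\mathcal I$. Let $B$ be a function of $(\tau_T,X_I,S)$ with $\|B\|\le1$ and rank at most $L$. Then*
$$\mathbb P\big\{\Omega,\ \|Bq_\ell\|_F>(2\Lambda^T2^{-\ell}+\eta)\sqrt L\big\}\le e^{-cwL}.$$

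*Proof.* Put $\psi_\ell(I,t)=q_\ell-r_\ell(I,t)$. Then $\psi_{-1}=\psi_0=0$, and subtracting (5) from $q_{\ell+1}=Zq_\ell-q_{\ell-1}$ gives
$$\psi_{\ell+1}(I,t)=V^I\psi_\ell(I,t)-\frac{\psi_{\ell-1}(I,t)}{201}+\sum_J\Xi_J^{I,t}\psi_\ell\{I(J,t),t-1\}+(W^{I,t}q_\ell-aq_{\ell-1}).$$
Being hidden is preserved by sums of boundedly many terms. It is also preserved by multiplication by $V^I$, because $BV^I\mathbf 1\{\|V^I\|\le1/4\}$ is again a test. By (5), $\psi_\ell(\cdot,t-1)$ has the measurability and boundedness that Lemma A.3 requires.

Lemmas A.2 and A.3 now show, by induction on $\ell$, that every $\psi_\ell(I,t)$ is hidden from $(I,t)$. The given $B$ is an $(I,T)$-test, and $\|Bq_\ell\|_F\le\|B\psi_\ell\|_F+\|r_\ell\|_F$. Lemma A.1 completes the proof. ∎

### A.4 Two polynomial inequalities

For $f$ continuous near $[-2,2]$, we have $S^\top f(Z)S\to(\int f\,d\mathrm{sc})\mathbf I$ in probability. The Stieltjes transform of $\mathrm{sc}$ gives, for $\nu>0$,
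$$\int\frac{d\mathrm{sc}(x)}{x^2+\nu^2}\ge\frac1\nu-\frac12,\qquad 1-\nu\le\int\frac{d\mathrm{sc}(x)}{2+\nu^2-x}<1.\tag{6}$$

Let $\ell\ge2$ be even, and put $f=\sum_{j=1}^{\ell/2}(-1)^{j-1}U_{2j-1}$. The recurrence gives $1=xf(x)\pm U_\ell(x)$, and $\int f^2d\mathrm{sc}=\ell/2$. Hence, with high probability, for all $u$,
$$\|S^\top u\|^2\le2\ell\|Zu\|^2+2\|q_\ell^\top u\|^2.\tag{7}$$

Next take $L=1$, write $s=S$, and put $f=\sum_{j=0}^{\ell-1}(\ell-j)U_j/(\ell+1)$. Then
$$1=(2-x)f(x)+\frac{U_\ell(x)}{\ell+1},\qquad\int(2-x)f^2\,d\mathrm{sc}=\frac\ell{\ell+1}.$$
Apply Cauchy–Schwarz to the positive semidefinite matrix $\max(2,\|Z\|)\mathbf I-Z$. For fixed $\nu>0$, uniformly over unit vectors $u$,
$$|s^\top u|\le\Big[\frac\ell{\ell+1}\,u^\top\{(2+\nu^2)\mathbf I-Z\}u\Big]^{1/2}+|q_\ell^\top u|+o_p(1).\tag{8}$$

## Appendix B. Proof of Theorem 1

**The distribution.** Put $w=\lfloor d/2\rfloor$, $p=d-w$ and $m=40$. Draw $Z,M,S$ as in (2). For independent standard Gaussian vectors $h,g,e,y$, define $x=(x_1,x_2)$ by
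$$x_1=Zh+mMg+\sigma e+\sqrt{20\sigma}\,Sy,\qquad x_2=g.$$
For $u=(u_1,u_2)$,
$$\operatorname{var}\mathbb E(u^\top x\mid y)=20\sigma\|S^\top u_1\|^2,\qquad
\operatorname{var}(u^\top x\mid y)=\|Zu_1\|^2+\sigma^2\|u_1\|^2+\|u_2+mM^\top u_1\|^2.\tag{9}$$

With high probability, the eigenvalues of $\Sigma_x$ lie in $[c\sigma^2,C]$. Choose $\sigma^2$ to be a suitable constant multiple of $\gamma$, and rescale $x$ by a constant. The eigenvalues then lie in $[\gamma,1]$.

The numbers $\rho_j^2/(1-\rho_j^2)$ are the eigenvalues of $20\sigma S^\top(Z^2+\sigma^2\mathbf I)^{-1}S$. By (6), they exceed $10$ with high probability. The distribution then belongs to $\mathcal P_L$.

Condition on the algorithm's random bits and on all the sampled $h_i,g_i,y_i$. Observation $i$ is then a function of $S$ and of column $i$ in (2), with $F_0=(h_i)$ and $F_1=(mg_i)$.

Let $n_0=\lfloor c_0d/\log(1/\gamma)\rfloor$. For a small absolute $c_0$, we have $n_0\le d/100$, and there are at most $e^{d/400}$ sets of size at most $n_0$. Apply the singular-value bounds with $t=\sqrt d/10$ and take a union bound. With high probability, every such set has
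$$\|F_{0,I}\|\le\sqrt d,\qquad\sigma_{\min}(F_{1,I})\ge20\sqrt d,$$
and is therefore masked. We may also assume $\|F_j\|\le C\sqrt{d/\gamma}$. By (4), the bounds defining $\Omega$ hold with high probability for all these sets at once. Call this event $\Omega_*$.

Let $\ell$ be the largest even integer not exceeding $1/(1000\sigma)$, and put
$$T=\lfloor\ell/\{4\log_2(1/\gamma)\}\rfloor.$$
For small $\gamma$, we have $T\ge1$ and $\Lambda\le\gamma^{-2}$. Hence
$$2\Lambda^T2^{-\ell}\le2^{1-\ell/2}\le10^{-3}\sqrt\sigma.$$

**From downloads to a plan.** Put $n_1=n\lfloor n_0/(3Tn)\rfloor$. Since $n=o(d)$, we eventually have $T^2n_1\ge Tn_0/4$. This exceeds the permitted cost if $c$ is small. Cut the computation into $T^2$ blocks, each downloading at most $n_1$ observations. Each stage consists of $T$ consecutive blocks.

A *schedule* assigns to each block $b$ a union $D_b$ of pages with $|D_b|\le n_1$. A fixed schedule defines a plan. Task $b$ takes the preceding memory state as its input, simulates its block, and posts the resulting state. If the algorithm requests a page outside $D_b$, the task posts a failure symbol, which later tasks pass on.

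We check that this plan is local. Call an index *heavy* if it lies in more than $T$ of the sets $D_b$. There are at most $Tn_1\le n_0/3$ heavy indices. For any other index $i$, let $I(i,t)$ be the union of three sets:

- the heavy indices;
- all indices read in stage $t$;
- all indices in the blocks that read $i$.

Each has size at most $n_0/3$, so $I(i,t)$ is masked. All messages of stage $t$ can be computed from $\tau_{t-1}$, $S$ and $X_{I(i,t)}$. Let $\mathcal I$ consist of these sets and the set of heavy indices. Then $|\mathcal I|\le T2^{T^2}+1$, and the plan is local.

Let $B$ be the projection onto the span of the first blocks $u_1$ of the output columns. Set $B=0$ after a failure. Proposition A.4, with $\eta=10^{-3}\sqrt\sigma$, gives for each schedule
$$\mathbb P\big(\Omega_*,\ \|Bq_\ell\|_F^2>10^{-5}\sigma L\big)\le e^{-c(\gamma)wL}.\tag{10}$$

An oblivious algorithm has only one schedule. An adaptive algorithm agrees with the plan of the schedule that it actually follows. There are at most $2^{KT^2}\le\exp\{T^2d/(\gamma n)\}$ schedules. If $nL\ge n_*(\gamma)$, the sum of (10) over all schedules tends to zero. In either case, the actual output satisfies $\|Bq_\ell\|_F^2\le10^{-5}\sigma L$ with high probability.

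**The accuracy of the output.** At most $L/100$ squared singular values of $Bq_\ell$ exceed $10^{-3}\sigma$. So the span of $\widehat U$ has a subspace of codimension at most $L/100$ on which $\|q_\ell^\top u_1\|^2\le10^{-3}\sigma\|u_1\|^2$. On this subspace, (7) gives
$$20\sigma\|S^\top u_1\|^2\le0.04\big(\|Zu_1\|^2+\sigma^2\|u_1\|^2\big).$$
By (9) and the Courant–Fischer theorem, at most $L/100$ squared canonical correlations between $\widehat U^\top x$ and $y$ exceed $0.04$. Thus $R^2(\widehat U)\le0.05$.

These conclusions hold with high probability on average over $(Z,M,S)$. They therefore hold with high probability for some deterministic choices of $(Z,M,S)$ whose distributions lie in $\mathcal P_L$. ∎

## Appendix C. Proof of Theorem 3

The following lemma builds the warm start into both hard instances.

**Lemma C.1.** *Write $x=(x_0,x_1,x_2)$, with $x_0$ scalar and $x_2$ possibly absent. Suppose that*
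$$\begin{aligned}\operatorname{var}\mathbb E(u^\top x\mid y)&=(u_0+\omega s^\top u_1)^2+u_1^\top\Gamma_1u_1,\\
\operatorname{var}(u^\top x\mid y)&=u_0^2+u_1^\top\Gamma_2u_1+\|u_2+Yu_1\|^2,\end{aligned}$$
*where $Y$ is any matrix, $0\preceq\Gamma_1\preceq\Gamma_2$ and $\Gamma_2\succ0$. Put $\Gamma(\lambda)=\Gamma_2-\Gamma_1/(1+\lambda)$ and $\lambda_0=24\delta\le1/2$. Assume that $s^\top\Gamma(\lambda_0)^{-1}s\ge\mu$ and $\omega^2=4\lambda_0/\mu$.*

*Then $\rho_1\ge2^{-1/2}$, and a leading canonical variate has correlation at least $2^{-1/2}$ with $x_0$. Every $\delta$-accurate pair has $u_1\ne0$ and*
$$(s^\top u_1)^2\ge(\mu/4)\,u_1^\top\Gamma(\lambda_0)u_1.\tag{11}$$

*Proof.* Let $1+\lambda(u)$ be the ratio of the first variance to the second. The largest correlation attainable with $u$ is $\phi\{\lambda(u)\}$, where $\phi(\lambda)=\{(1+\lambda)/(2+\lambda)\}^{1/2}$.

Put $b=\omega s^\top u_1$. For $\lambda>0$, the maximum of $(u_0+b)^2-(1+\lambda)u_0^2$ is $b^2(1+\lambda)/\lambda$, attained at $u_0=b/\lambda$. Thus $\lambda(u)\ge\lambda$ implies
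$$u_1\ne0,\qquad b^2\ge\lambda u_1^\top\Gamma(\lambda)u_1.\tag{12}$$
Conversely, any $u_1$ satisfying (12) extends to a vector $u$ with $\lambda(u)\ge\lambda$.

Since $\Gamma(2\lambda_0)\preceq2\Gamma(\lambda_0)$, the vector $u_1=\Gamma(2\lambda_0)^{-1}s$ satisfies (12) at $\lambda=2\lambda_0$. Hence $\rho_1\ge\phi(2\lambda_0)\ge2^{-1/2}$. On $[0,1]$ we have $(\log\phi)'\ge1/12$, so $(1-\delta)\phi(2\lambda_0)\ge\phi(\lambda_0)$. Accuracy therefore implies (12) at $\lambda_0$, which is (11).

At a maximizer, with value $\lambda_*$, we have $u_0=b/\lambda_*$ and equality in (12). Since $\Gamma(\lambda_*)\succeq\lambda_*\Gamma_1/(1+\lambda_*)$, this gives $u_1^\top\Gamma_1u_1\le(1+\lambda_*)u_0^2$. It follows that $\operatorname{var}(u^\top x)\le(2+\lambda_*)^2u_0^2$. Finally, $\operatorname{cov}(x_0,u^\top x)=(2+\lambda_*)u_0$ and $\operatorname{var}x_0=2$. This proves the claim about $x_0$. ∎

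In both cases below, $L=1$, $s=S$, $y$ is standard Gaussian and $x_0=y_0+e_0$. The variables $e_0,e,h,g$ are standard Gaussian, independent of each other and of $y$. Coordinates of $y$ other than $y_0$ and $y_1\in\mathbb R^w$ are unused. We condition on the sampled $y,h,g$ and on the random bits of the protocol.

A protocol on boundedly many machines is a plan, with one task per machine and round. If every machine's index set is masked, the plan is local: take $I(i,t)$ to be the set held by the machine that holds $i$.

Each case specifies a number $\nu\asymp\sqrt{\delta/\Delta}$ and satisfies $\log\Lambda\le C\log\{k_0/(\gamma\delta)\}$. Let $\ell$ be the largest even integer not exceeding $1/(100\nu)$. For small $c$, the hypothesis on $T$ ensures that $\ell\ge2$ and $2\Lambda^T2^{-\ell}\le\nu^2/2$.

Let $u$ be the normalized block $u_1$ of the output. If this block is zero, the output already fails. Otherwise Proposition A.4 shows that, with high probability,
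$$|q_\ell^\top u|\le\nu^2.\tag{13}$$

**Case 1: $n\le(1-\varepsilon)d$.** Merge machines into $O(k_0)$ larger machines, each holding at most $(1-\varepsilon)d$ observations. Put $w=\lfloor\varepsilon d/4\rfloor$ and $p=d-w-1$. Define
$$x_1=Zh+mMg+\sigma e+\sigma y_1+\omega sy_0,\qquad x_2=g.$$
Take $F_0=(h_i)$ and $F_1=(mg_i)$. By the singular-value bounds, a sufficiently large $m=m(\varepsilon)$ makes every merged set masked with high probability. As in Appendix B, take $\sigma^2=C(\varepsilon)\gamma$ and rescale $x$.

Here $\Gamma_1=\sigma^2\mathbf I$ and $\Gamma_2=Z^2+\sigma^2\mathbf I$. Thus $\Gamma(\lambda_0)=Z^2+\nu^2\mathbf I$, with $\nu^2=\sigma^2\lambda_0/(1+\lambda_0)$. By (6), Lemma C.1 applies with $\mu=1/(2\nu)$, and the distribution lies in $\mathcal Q$. Accuracy would require
$$(s^\top u)^2\ge(\|Zu\|^2+\nu^2)/(8\nu).$$
By (7) and (13), the left side is at most $\|Zu\|^2/(50\nu)+2\nu^4$. This is a contradiction.

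**Case 2: $n\ge(1+\varepsilon)d$.** Put $w=d-1$, $\theta=\Delta/100$ and $\nu^2=\lambda_0/\theta$. Define
$$H_0=(2+\nu^2)\mathbf I-Z,\qquad H_1=H_0-ss^\top,\qquad x_1=e+(\mathbf I-\theta H_1)y_1+\omega sy_0.$$
After subtracting known terms and dividing by $\theta$, a machine observes $Zy_1+e/\theta$. Split $e$ into two independent parts of equal variance. This gives (2) with
$$\sigma=1/(\sqrt2\theta),\qquad F_0=(y_{1i}),\qquad F_1=\sigma\sqrt w\,\mathbf I_N.$$
With high probability, each machine has $\|F_{0,I}\|^2\le9n$. Since $\sigma^2w/n\to5000>400\cdot9$, its set is masked.

By (6), $s^\top H_0^{-1}s<1$ with high probability, and so $0\preceq\theta H_1\preceq\mathbf I$. Here $\Gamma_1=(\mathbf I-\theta H_1)^2$ and $\Gamma_2=\mathbf I$. Hence
$$\theta H_1\preceq\Gamma(\lambda_0)\preceq2\theta(H_1+\nu^2\mathbf I).$$
The Sherman–Morrison formula and (6) give
$$s^\top(H_1+\nu^2\mathbf I)^{-1}s\ge1/(\sqrt2\nu)-1-o_p(1)\ge1/(2\nu)$$
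with high probability. Lemma C.1 therefore applies with $\mu=1/(4\theta\nu)$. The condition number of $\Sigma_x$ is at most $4$, so a constant rescaling puts the distribution in $\mathcal Q$.

Accuracy would require $(s^\top u)^2\ge u^\top H_1u/(16\nu)$, and hence
$$|s^\top u|\ge(1-8\nu)(u^\top H_0u)^{1/2}.$$
With high probability, $(u^\top H_0u)^{1/2}\ge\nu/2$. Then (8) and (13) give
$$|s^\top u|\le\Big(1-\frac1{2\ell+2}+3\nu\Big)(u^\top H_0u)^{1/2}.$$
Since $1/(2\ell+2)\ge25\nu$, this is a contradiction.

In both cases, averaging over the random parameters yields the required distributions. ∎

## Appendix D. Proofs of Theorems 2 and 4

**Proof of Theorem 2.** Take $C=C(\eta)$ large. With high probability, the whitened joint sample covariance is within $\eta$ of its expectation. By (1),
$$\big\|\Sigma_x^{1/2}\widehat U\Sigma_y^{-1/2}-\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}\big\|=O(\eta).$$
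Let $\Pi$ project onto the span of $\Sigma_x^{1/2}\widehat U$. Then
$$R^2(\widehat U)=L^{-1}\big\|\Pi\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}\big\|_F^2\ge0.81-O(\eta^2).$$
The algorithm makes $O(\gamma^{-1/2})$ passes and stores $O(dL)$ numbers. It performs boundedly many products with matrices of bounded norm. Rounding its accumulators to multiples of $d^{-3}$ therefore changes the output by $o(1)$. ∎

**Proof of Theorem 4.** After whitening by $D$, the errors of $\widehat A$ and $\widehat D$ are at most $\zeta/10$ with high probability. Choose a grid value $\bar\rho\in[\rho_1+\zeta,\rho_1+2\zeta]$, and put $H=\bar\rho D-A$. Then
$$\zeta D\preceq H\preceq3D,\qquad H/2\preceq\widehat H\preceq2H.$$

We claim that $\widehat H\preceq P\preceq\kappa\widehat H$ with $\kappa=C(1+\Delta/\delta)$. For $P=6\mathbf I$, this follows from $\gamma\mathbf I\preceq D\preceq\mathbf I$. If $n\ge(1+\varepsilon)d$, the singular-value bounds give $cD\preceq\widehat D_1\preceq CD$. They also bound the whitened norm of $\widehat H_1-\widehat H$ by $C\Delta$. Hence $\widehat H\preceq P\preceq\widehat H+C\Delta D$, which proves the claim.

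It follows that $H^{-1}/4\preceq Q\preceq4H^{-1}$. Applying $Q$ takes $O(\sqrt\kappa)$ rounds, because each product with $\widehat H$ or $P^{-1}$ takes one round.

For the analysis, scale $z_0$ so that $z_0^\top Dz_0=1$. Put $b=\widehat Dz_0$, $z=Qb$ and $m=b^\top Qb$. Then
$$z^\top Hz\le4m,\qquad z^\top Dz\ge m^2/(b^\top D^{-1}b)\ge m^2/4.$$
Let $z_*$ be the leading pair in the definition of $\mathcal Q$, with both variates of unit variance. Then $z_*^\top Hz_*\le4\zeta$ and $|z_*^\top b|\ge1/4$. By Cauchy–Schwarz,
$$m\ge\frac{(z_*^\top b)^2}{z_*^\top Q^{-1}z_*}\ge\frac1{256\zeta}.$$
Thus $z^\top Az/z^\top Dz\ge\rho_1-4096\zeta$. Choosing among the candidates by the sample quotient loses a further $O(\zeta)$.

A positive quotient is at most the correlation of the corresponding pair. Since $\rho_1\ge1/2$, the output is $\delta$-accurate when $\zeta/\delta$ is small enough. Rounding is handled as in the preceding proof. ∎

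## Appendix E. Proof of Auxiliary Lemmas

Consider a polynomial in $Z,M,S,E^{(t)}/\sqrt w$, their transposes, and bounded deterministic matrices. Its *clipped version* is obtained by truncating the singular values of each random argument at the level specified in $\Omega$. Truncation is a contraction in Frobenius norm. The clipped version is therefore $Cw^{-1/2}$-Lipschitz, in Frobenius norm, as a function of the underlying standard Gaussian variables. It agrees with the original on $\Omega$.

### E.1 Proof of Lemma A.1

Condition on $(Z,M)$ such that all $\|V^I\|\le1/4$. For a random vector $v$, put
$$\|v\|_*=\sup_{\|u\|=1}\{w\,\mathbb E(u^\top v)^2\}^{1/2}.$$
Let $\alpha_\ell(t)$ be the largest such norm of a column of $r_\ell(I,t)$, over $I\in\mathcal I$. Then $\alpha_0(t)=1$.

Fix a column index, and let $v_J$ be that column of $r_\ell\{I(J,t),t-1\}$. The blocks $E_J^{(t)}$ are centered, independent of each other, and independent of all the $v_J$. For a unit vector $u$, it follows that
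$$\begin{aligned}
\mathbb E\Big(u^\top\sum_J\Xi_J^{I,t}v_J\Big)^2
&\le\frac{2T}{\sigma^2w^2}\sum_J\mathbb E\left\{\|(C_J^I)^\top v_J\|^2+\|v_J\|^2\|(C_J^I)^\top u\|^2\right\}\\
&\le\frac{2T\alpha_\ell(t-1)^2}{\sigma^2w^2}\Big(\frac{\|C^I\|_F^2}w+\|C^I\|^2\Big)\\
&\le\frac{4T\|C^I\|^2}{\sigma^2w^2}\,\alpha_\ell(t-1)^2 .
\end{aligned}$$
This bound does not involve the number of groups. By (5),
$$\alpha_{\ell+1}(t)\le\frac{\alpha_\ell(t)}4+\frac{\alpha_{\ell-1}(t)}{201}+\frac\Lambda8\,\alpha_\ell(t-1),$$
where the last term is absent for $t=0$. Since $1/4+2/201+1/8<1/2$, induction gives $\alpha_\ell(t)\le\Lambda^t2^{-\ell}$.

By Markov's inequality, $\|r_\ell(I,t)\|_F\le2\Lambda^t2^{-\ell}\sqrt L$ with conditional probability at least $3/4$. Since $\mathbb P(\Omega)\to1$, the same number eventually bounds the median of the Frobenius norm of the clipped version. Gaussian concentration completes the proof. ∎

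### E.2 Proof of Lemma A.2

Direct calculation from (3) shows that $Z-V^I$ is uncorrelated with $M^I$, and that
$$\operatorname{cov}\{(Z-V^I)_{ij},X_{kl}\}=\frac aw\big(\delta_{ik}C^I_{jl}+\delta_{jk}C^I_{il}\big).$$
For $t\ge1$, the matrix $\sum_J\Xi_J^{I,t}$ has the same covariance with $X$.

Let $\mathcal G$ be generated by $S$, $M^I$ and all the $E_I^{(j)}$, together with $X$ if $t\ge1$. By joint Gaussianity, $W=W^{I,t}$ is independent of $\mathcal G$. Also $\operatorname{cov}(W_{ij},Z_{kl})=a\operatorname{cov}(Z_{ij},Z_{kl})$. Once its independent randomness is fixed, every $(I,t)$-test is $\mathcal G$-measurable.

The derivative of $U_\ell$ at $Z$ in a direction $Y$ is $\sum_{i+j=\ell-1}U_i(Z)YU_j(Z)$. This follows by differentiating the generating function $(\mathbf I-zZ+z^2\mathbf I)^{-1}$. Gaussian integration by parts, conditionally on $\mathcal G$, therefore gives
$$\mathbb E\{WU_\ell(Z)\mid\mathcal G\}=\frac aw\sum_{i+j=\ell-1}\mathbb E\big[\{\operatorname{tr}U_i(Z)\,\mathbf I+U_i(Z)\}U_j(Z)\mid\mathcal G\big].$$
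All moments of $\|Z\|$ are bounded. Moreover, $w^{-1}\operatorname{tr}U_i(Z)\to\mathbf 1\{i=0\}$ in every $L^k$. Consequently,
$$\mathbb E\big\|\mathbb E\{WU_\ell(Z)-aU_{\ell-1}(Z)\mid\mathcal G\}\big\|^2\to0.$$

Let $\Psi$ be the clipped version of $Wq_\ell-aq_{\ell-1}$, and put $\bar\Psi=\mathbb E(\Psi\mid\mathcal G)$. Clipping acts only on an event of exponentially small probability, so $\mathbb E\|\bar\Psi\|_F\to0$. Conditional expectation given linear Gaussian statistics preserves the Lipschitz constant. Hence
$$\mathbb P\big(\|\bar\Psi\|_F>\eta\sqrt L/2\big)\le e^{-cwL}.$$

Now condition on $\mathcal G$. The Gaussian variance bound, applied to each entry, gives
$$\mathbb E\big\{\|B(\Psi-\bar\Psi)\|_F^2\mid\mathcal G\big\}\le CL\|B\|_F^2/w\le CL\operatorname{rank}(B)/w.$$
This is at most $\eta^2L/16$ if the rank is at most $cw$ with $c$ small. Conditional concentration then bounds the probability that $\|B(\Psi-\bar\Psi)\|_F>\eta\sqrt L/2$ by $e^{-cwL}$. ∎

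### E.3 Proof of Lemma A.3

Let $B$ be an $(I,t)$-test. Up to bounded constants, each of the two terms in $B\Xi_J^{I,t}\psi$ has the form $w^{-1/2}B'Gh$, with one of the following choices:

- $G=E_J^{(t)}$, $B'=B$, and $h$ a multiple of $(C_J^I)^\top\psi/\sqrt w$;
- $G=(E_J^{(t)})^\top$, $B'$ a multiple of $BC_J^I/\sqrt w$, and $h$ a multiple of $\psi$.

Choose the multiples so that $\|B'\|\le1$, and so that $\|h\|\le1$ on $\Omega$. Replace $h$ by zero whenever $\|h\|>1$. We may assume that $\operatorname{rank}(B')\le\eta^2w/4$. For fixed matrices with these bounds, and a standard Gaussian $G$, we have $\mathbb E\|B'Gh\|_F\le\eta\sqrt{wL}/2$. Concentration gives
$$\mathbb P\big(\|B'Gh\|_F>\eta\sqrt{wL}\big)\le e^{-2c_1wL},\qquad c_1=\eta^2/16.\tag{14}$$
If no task of stage at most $t$ reads $J$, then $G$ is independent of $(B',h)$, and (14) suffices. Otherwise $J\subset I':=I(J,t)$.

**Conditional independence.** Let $\mathcal W$ consist of $S$, $M^{I'}$, and the entries of all the $E_{I'}^{(j)}$ other than those of $G$. Let $\tau'$ consist of the inputs and messages of the tasks of stage at most $t$ that read $J$. By locality, an $(I',t-1)$-test may depend on $(\mathcal W,G,\tau')$.

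The event that $\tau_t$ takes a given value is an intersection of consistency conditions, one for each task. The conditions for tasks that do not read $J$ do not involve $G$. The other conditions say that $G$ lies in a set $\mathcal R=\mathcal R(\mathcal W,\tau')$.

Given $\tau_t$ and all the other underlying variables, $G$ is therefore standard Gaussian restricted to $\mathcal R$. The pair $(B',h)$ is a function of this conditioning, because $J\cap I=\emptyset$. Hence $(B',h)$ and $G$ are independent given $(\mathcal W,\tau')$. Let $\mathbb Q$ be the conditional law of $(B',h)$ given $(\mathcal W,\tau')$.

Write $\Phi(\mathcal R)$ for the Gaussian measure of $\mathcal R$. The transcript has at most $e^\beta$ values, with $\beta=o(w^2)$. Summing over these values and integrating $G$ first gives
$$\mathbb E\{1/\Phi(\mathcal R)\}\le e^\beta.\tag{15}$$

**Construction of a test.** Using $(\mathcal W,G,\tau')$ and fresh randomness, construct projections as follows. Start with $\Pi_0=0$. Given $\Pi_k$, put
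$$\mathcal A_k=\big\{(B',h):\|B'G(\mathbf I-\Pi_k)h\|_F>\eta\sqrt{wL}\big\}.$$
If $\mathbb Q(\mathcal A_k)<e^{-c_1wL}$, stop and return $\Pi=\Pi_k$. Otherwise draw $(B'_k,h_k)$ from $\mathbb Q(\cdot\mid\mathcal A_k)$, and add the columns of $h_k$ to the range of $\Pi_k$.

Allow at most $k_*=\lceil\beta/(c_1wL)\rceil+1$ draws. If all of them are made, return $\Pi=0$. In every case, $\operatorname{rank}\Pi\le k_*L=o(w)$.

We bound the probability that all $k_*$ draws are made. Replacing the draws by independent draws from $\mathbb Q$ costs a factor of at most $e^{k_*c_1wL}$. After this replacement they are conditionally independent of $G$. The matrices $(\mathbf I-\Pi_k)h_k$ have mutually orthogonal column spaces. Under the unrestricted Gaussian law of $G$, the $k_*$ events $(B'_k,h_k)\in\mathcal A_k$ are thus independent, and each obeys (14). Restricting $G$ to $\mathcal R$ costs a factor $1/\Phi(\mathcal R)$. By (15), the probability is at most
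$$e^{\beta}\,e^{k_*c_1wL}\,e^{-2k_*c_1wL}\le e^{-c_1wL}.$$

If the construction stops at step $k$, the true pair $(B',h)$ lies in $\mathcal A_k$ with conditional probability at most $e^{-c_1wL}$. So, outside an event of probability $2e^{-c_1wL}$,
$$w^{-1/2}\|B'Gh\|_F\le\eta\sqrt L+w^{-1/2}\|G\|\,\|\Pi h\|_F.$$
On $\Omega$, the factor $w^{-1/2}\|G\|$ is bounded. Also, $\Pi h$ is a bounded multiple of an $(I',t-1)$-test of rank $o(w)$ applied to $\psi$. Since $\psi$ is hidden from $(I',t-1)$, the probability that $\Omega$ holds and the last term exceeds $\eta\sqrt L$ is at most $e^{-cwL}$. As $\eta$ is arbitrary, the lemma follows. ∎

## References

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*, 2017.

G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

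P. Beame, T. S. Jayram and M. Saks. Time–space tradeoffs for branching programs. *Journal of Computer and System Sciences*, 63, 2001.

A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3, 1993.

M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

C. Chen and L. Zhu. Distributed estimation and gap-free analysis of canonical correlations. arXiv:2412.17792, 2024.

Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

D. Garber, O. Shamir and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

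M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

H. Hotelling. Relations between two sets of variates. *Biometrika*, 28, 1936.

K. Lv, F. He, X. Huang, J. Yang and L. Chen. One-shot distributed algorithm for generalized eigenvalue problem. arXiv:2010.11625, 2020.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.
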